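# The dissipation needed to transform information without copying it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolchinsky and Corominas-Murtra split the mutual information $I$ of a channel into copy information and transformation information. We ask how little a channel can copy when it is generated by an autonomous Markov jump process with entropy production $\Sigma$. In a steady state, pure copying needs no dissipation. We show that pure transformation needs $\Sigma\ge 4I$, and that the constant 4 is exact at every level of information. The minimal heat is therefore $4k_BT\ln 2$ per bit. More generally, on $n$ messages the copy information is at least the binary relative entropy between $e^{I-\Sigma/4}/n$ and $1/n$ whenever $I\ge\Sigma/4$. For arbitrary initial distributions, with or without hidden states, the exact constant is 1. The results follow from new lower bounds on return probabilities, which can also detect dissipation in processes whose input–output statistics look time-symmetric.

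## I. Introduction

Mutual information does not change when the outputs of a channel are relabeled. It therefore gives the same value to a channel that reproduces its input and to one that permutes it. Kolchinsky and Corominas-Murtra [1] separated these cases with an axiomatic decomposition $I=I^{\rm copy}+I^{\rm trans}$. They showed that both extremes occur at every level of mutual information: some channels only copy, and others only transform.

Many natural channels, however, are not arbitrary stochastic matrices. They arise when a system evolves under fixed transition rates and carries information from its initial state to its final state. The amino acid substitution channel studied in [1] is an example, and so is a molecular motor or a chemical network held at constant concentrations. Such dynamics favor copying. Over a short time they produce nearly the identity channel, and they never produce an exact nontrivial permutation [2,3]. An external controller can overcome this bias with vanishing dissipation, by using time-dependent rates and hidden states [4]. An autonomous system has no such controller.

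Our aim is to determine what it costs an autonomous system to transmit information *without* copying it. The question differs from the thermodynamic analysis in [1], which concerns the work needed to prepare a replicate. That work can be supplied reversibly, and it amounts to $k_BT$ per nat of Bayesian surprise, whether the nat is copied or transformed. We study entropy production, and for this resource the two modes differ. In a steady state, pure copying costs nothing, while pure transformation costs exactly $4k_B$ per nat.

Section II states this result and the trade-off behind it. Section III treats hidden states and arbitrary initial distributions. Section IV compares the results with other thermodynamic bounds. All proofs are in the appendices.

## II. Copying, transformation and dissipation

### A. Preliminaries

We use natural logarithms and set $k_B=1$. The source $X$ and destination $Y$ take values in the same set of $n$ messages, with $2\le n<\infty$. We write $s$ for the source distribution, $p_Y$ for the destination distribution, $I$ for $I(X;Y)$, and

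$$c(x):=p(x|x)$$

for the *return probability* of message $x$. Let

$$d(a,b):=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b},$$

and let $d_+(a,b)$ equal $d(a,b)$ if $a>b$ and $0$ otherwise. The measures of [1] are

$$I^{\rm copy}=\sum_x s(x)\,d_+\big(c(x),p_Y(x)\big),\qquad I^{\rm trans}=I-I^{\rm copy}.$$

We call a channel with a given source *purely transforming* if $I^{\rm copy}=0$. Equivalently, $c(x)\le p_Y(x)$ whenever $s(x)>0$.

It is convenient to express copy information on another scale. Since $0\le I^{\rm copy}\le\ln n$, there is a unique $m\in[1,n]$ with

$$I^{\rm copy}=d(m/n,1/n).\tag{1}$$

We call $m$ the *effective number of copied classes*. To see why, divide equiprobable messages into $m$ equal classes and replace each message by a random member of its class. This channel satisfies Eq. (1) and has $I=\ln m$. Pure transformation is the case $m=1$.

An *autonomous process* is a Markov jump process $Z_t$, $0\le t\le\tau$, with a constant rate matrix $Q$. Here $Q_{yx}$ is the rate from $x$ to $y$. Until Section III, the messages are the states of the process, so $X=Z_0$, $Y=Z_\tau$ and $p(y|x)=(e^{\tau Q})_{yx}$. We write $p_t$ for the distribution of $Z_t$. The source is *stationary* if $Qs=0$.

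A distribution $\nu$ defines fluxes $j_{yx}=Q_{yx}\nu(x)$. The entropy production rate and the total entropy production are [5]

$$\sigma(\nu):=\sum_{x<y}(j_{yx}-j_{xy})\ln\frac{j_{yx}}{j_{xy}},\qquad \Sigma:=\int_0^\tau\sigma(p_t)\,dt .$$

The value $+\infty$ is allowed. For a stationary source, $\Sigma=0$ exactly when detailed balance holds.

### B. The trade-off

Copying alone requires no dissipation. The rates $Q_{yx}=s(y)$, $y\ne x$, obey detailed balance and generate the channels $e^{-\tau}\delta_{yx}+(1-e^{-\tau})s(y)$. These are the channels with $I^{\rm trans}=0$ used to prove Proposition 1 of [1]. Our main result concerns the opposite direction.

**Theorem 1.** *Every autonomous process whose source is stationary or uniform satisfies*

$$\Sigma\ge4\,(I-\ln m).\tag{2}$$

*Equivalently,*

$$I^{\rm copy}\ge d_+\!\left(\frac{e^{I-\Sigma/4}}{n},\frac1n\right).\tag{3}$$

*Moreover, every purely transforming autonomous process whose source has full support satisfies $\Sigma\ge4I$.*

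No assumption is made on the duration, the rates or the network of transitions.

The theorem combines two inequalities. The first says that a process which remembers its initial state and dissipates little must be likely to return to that state.

**Proposition 1.** *For any autonomous process and any source, let $\bar p=\tau^{-1}\int_0^\tau p_t\,dt$. Then*

$$I-\frac\Sigma4\;\le\;\sum_x\bar p(x)\ln\frac{c(x)}{\bar p(x)}\;\le\;\ln\operatorname{tr}e^{\tau Q}.\tag{4}$$

For a stationary source, the first inequality reads

$$\sum_x s(x)\ln\frac1{c(x)}\le H(Y|X)+\frac\Sigma4.\tag{5}$$

Returns can thus be suppressed only by noise or by dissipation. For a symmetric random walk on a group, where $\Sigma=0$, Eq. (5) reduces to the classical comparison of entropy with return probability that underlies Avez's inequality (see [6]). Proposition 1 needs no group symmetry, reversibility or stationarity.

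The second inequality converts return probabilities into copy information. Define

$$\Delta:=\sum_{x:\,s(x)>0}s(x)\ln\frac{c(x)}{s(x)} .$$

**Proposition 2.** *For any channel and source such that $c(x)>0$ whenever $s(x)>0$, we have $\Delta\le\ln m$.*

Proposition 1 is proved in Appendix A. Proposition 2 and Theorem 1 are proved in Appendix B.

### C. The minimal cost of pure transformation

A particle driven around a ring of $N$ states already shows that the constant 4 cannot be increased. If its drift is strong enough compared with its diffusion, the particle ends at its starting point with probability at most $1/N$, yet its final position still locates that point well. For large $N$, Lemma C.1 with $h=\ln(2N)$ gives

$$I^{\rm copy}=0,\qquad I\ge\ln N-\ln\ln N-O(1),\qquad\Sigma\le4\ln N+O(1).\tag{6}$$

The bound is also exact at finite information, and with nonzero copying.

**Theorem 2.** *Let $m_0\ge1$ be an integer, and let $J\ge\ln m_0$ and $\delta>0$. There is an irreducible autonomous process, with a source that is both uniform and stationary, such that*

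$$m\le m_0,\qquad I\ge J,\qquad\Sigma\le4(J-\ln m_0)+\delta .$$

Taking $m_0=1$ answers the question of the introduction. For every $J\ge0$,

$$\inf\{\Sigma:\ I^{\rm copy}=0,\ I^{\rm trans}\ge J\}=4J,\tag{7}$$

where the infimum is over stationary autonomous processes on finite alphabets. The value is the same over all autonomous processes whose source has full support.

### D. Copying efficiency

Equation (3) must depend on $n$. One can attach to any system a large register that is rapidly randomized at equilibrium. This drives $I^{\rm copy}$ toward zero without lowering $I$ or raising $\Sigma$, but it adds noise.

For a uniform source, the role of noise can be made explicit. Substitute $I=\ln n-H(X|Y)$ into Eq. (3) and use $d_+(a,b)\ge a\ln(a/b)-a$. For $I>0$, the copying efficiency $\eta=I^{\rm copy}/I$ of [1] then obeys

$$\eta\ge e^{-H(X|Y)-\Sigma/4}\left(1-\frac{1+\Sigma/4}{I}\right).\tag{8}$$

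A system that transmits much information, with bounded equivocation $H(X|Y)$ and bounded dissipation, must copy a fixed fraction of it.

## III. Generalization to hidden states and arbitrary sources

Messages are often macrostates of a larger system. We now let $Z_t$ be an autonomous process on any finite set of microstates, with any initial distribution. We put $X=f(Z_0)$ and $Y=f(Z_\tau)$ for a fixed function $f$. The quantities $n$, $I$ and $m$ refer to the messages, while $\Sigma$ is the entropy production of $Z_t$.

**Theorem 3.** *In this setting,*

$$I-\ln m\le\Sigma.\tag{9}$$

*If $Z_t$ is stationary, then*

$$I-\ln m\le\frac\Sigma4+\min\left\{\frac\Sigma4,\ \frac12\sqrt{\Sigma\,H(X|Y)}\right\}.\tag{10}$$

In a steady state, hidden states can therefore at most halve the cost of pure transformation. They give no saving to leading order when $H(X|Y)=o(I)$, a regime that includes the rings of Eq. (6).

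Away from stationarity, the constant in Eq. (9) is exact.

**Theorem 4.** *For every $J\ge0$ and $\delta>0$, there is a purely transforming autonomous process with $I\ge J$ and $\Sigma\le J+\delta$. One can take $f$ to be the identity and let the source vanish on some states.*

The constant falls from 4 to 1 because initially empty states can serve as storage. The condition $I^{\rm copy}=0$ restricts the return probability of every message in use, however rare, but does not restrict unused ones.

## IV. Relation to other thermodynamic bounds

Lower bounds on entropy production by mutual information are known for channels whose input is overwritten or switched externally [7,8]. Those bounds apply equally to copying and transformation. No such bound exists in our setting, where copying is free. A factor of four also appears in the identity of Cho and Jeong [9] for diffusions. It concerns the information between an infinitesimal displacement and its midpoint, rather than between initial and final states.

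Other results connect dissipation or driving to the eigenvalues $\lambda_k$ of $Q$ [10,11]. Oberreiter, Seifert and Barato conjectured a bound on entropy production in terms of the second eigenvalue [10], which Shiraishi recently disproved [12]. Equation (4) gives a universal bound involving the whole spectrum,

$$\Sigma\ge4\Big(I-\ln\sum_k e^{\tau\lambda_k}\Big).$$

Proposition 1 can also be used for inference. In a steady state, the usual bound obtained from the joint distribution of $X$ and $Y$ is its time asymmetry,

$$\Sigma\ge\hat\Sigma:=\sum_{x,y}s(x)p(y|x)\ln\frac{s(x)p(y|x)}{s(y)p(x|y)} .$$

The finite-lag correlation bounds of Raux, Maier and Seifert [13] are lower bounds on $\hat\Sigma$. From the same joint distribution, Eq. (4) gives $\Sigma\ge4(I-\Delta)$.

This can be informative when $\hat\Sigma$ is not. Consider a particle that travels on average half way around a ring, with variance $v$ in units of the squared circumference. By Lemma C.2, in the limit of many states $\Sigma\to1/(2v)$ and $\hat\Sigma\to0$. In the same limit, $-4\Delta$ tends to $1/(2v)-O(\ln(1/v))$ for small $v$. Our bound then recovers a fraction of the entropy production that tends to one as $v\to0$.

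## V. Discussion

The decomposition of [1] was derived from axioms about probability distributions. We have shown that it also marks a thermodynamic distinction. A stationary autonomous system can copy any amount of information at equilibrium, whereas pure transformation has a minimal heat cost of $4k_BT\ln2$ per bit. In particular, every stationary time-reversible substitution model with $I>0$ has $I^{\rm copy}>0$.

Two questions remain. First, for stationary processes with hidden states and unrestricted noise, Theorems 2 and 3 place the cost of pure transformation between 2 and 4 per nat. We do not know its exact value.

Second, the processes that approach Eq. (7) use growing alphabets and concentrate the information in rare messages. The optimal trade-off at a fixed alphabet size is open, and particular models can lie far from our bound. For the reversible amino acid model of [1], with $n=20$ and $I\approx1.2$ bits, Eq. (3) guarantees about $0.05$ bits of copy information, while the actual value is $0.88$ bits.

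## Appendix A: Proof of Proposition 1

With fluxes as in Section II A, define

$$\kappa(\nu):=\sum_{x<y}\big(\sqrt{j_{yx}}-\sqrt{j_{xy}}\big)^2 .$$

Apply $\ln r\ge2(r-1)/(r+1)$, valid for $r\ge1$, to the square root of each flux ratio. This gives

$$\kappa(\nu)\le\sigma(\nu)/4.\tag{A1}$$

The quantity $\kappa$ is the large-deviation cost of holding the occupation at $\nu$ with zero current [14]. The same factor $1/4$ appears in the bound on current fluctuations of [15].

We first prove two lemmas. The first uses geometric symmetrization, familiar from bounds on the spectral radius [16]. Let $G$ be the symmetric matrix with $G_{xx}=Q_{xx}$ and $G_{yx}=\sqrt{Q_{yx}Q_{xy}}$ for $y\neq x$.

**Lemma A.1.** *For every real diagonal matrix $U=\operatorname{diag}(u)$,*

$$\operatorname{tr}e^{\tau(G+U)}\le\sum_xe^{\tau u(x)}c(x).$$

*Proof.* Choose $r$ so that $A=Q+r\mathbb 1$ has nonnegative entries. Then $G+r\mathbb 1$ has entries $\sqrt{A_{yx}A_{xy}}$. The entry $(A^k)_{xx}$ is a sum of weights of closed walks from $x$, and reversal permutes these walks. Averaging the weight of each walk with that of its reverse, the arithmetic–geometric mean inequality gives $(A^k)_{xx}\ge((G+r\mathbb 1)^k)_{xx}$. Summing the exponential series yields $c(x)\ge(e^{\tau G})_{xx}$.

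The claim now follows from the Golden–Thompson inequality, which states that $\operatorname{tr}e^{S_1+S_2}\le\operatorname{tr}(e^{S_1}e^{S_2})$ for real symmetric $S_1,S_2$ [17]. ∎

The second lemma is a time-dependent form of Bernstein's trace inequality [18], proved by the usual volume argument.

**Lemma A.2.** *Let $\dot M=B(t)M$ and $M(0)=\mathbb 1$, with $B$ real and continuous. Suppose $S$ is symmetric and $z^\top B(t)z\le z^\top Sz$ for all $z$ and $t$. Then, for $T\ge 0$,*

$$\sum_{x,y}M_{yx}(T)^2\le\operatorname{tr}e^{2TS}.$$

*Proof.* Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $S$, and $\varsigma_1\ge\dots\ge\varsigma_n>0$ the singular values of $M(T)$. Let the columns of $V$ be the first $k$ right singular vectors of $M(T)$. Put $W(t)=M(t)V$ and $\Pi=W(W^\top W)^{-1}W^\top$, an orthogonal projection of rank $k$. Then

$$\frac d{dt}\ln\det(W^\top W)=2\operatorname{tr}(B\Pi)\le2\operatorname{tr}(S\Pi)\le2\sum_{i\le k}\mu_i .$$

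Integration gives $\sum_{i\le k}\ln\varsigma_i^2\le\sum_{i\le k}2T\mu_i$ for every $k$. This weak majorization implies the corresponding inequality between sums of any increasing convex function [17]. The exponential gives $\sum_i\varsigma_i^2\le\sum_ie^{2T\mu_i}$. ∎

*Proof of Proposition 1.* The second inequality in Eq. (4) is Jensen's inequality. By Eq. (A1), the first follows from

$$I\le\sum_x\bar p(x)\ln\frac{c(x)}{\bar p(x)}+\int_0^\tau\kappa(p_t)\,dt.\tag{A2}$$

Since $c(x)\ge e^{\tau Q_{xx}}>0$, both sides are continuous in $s$. We may therefore assume that $s$, and hence every $p_t$, has full support.

Fix a real function $u$. Using the fluxes of $p_t$, set

$$w_{xy}:=\tfrac12\big(\sqrt{j_{yx}}-\sqrt{j_{xy}}\big)^2,\qquad g_t(x):=u(x)+\frac{\dot p_t(x)}{2p_t(x)}-\frac1{p_t(x)}\sum_{y\ne x}w_{xy}.$$

Then

$$\mathbb E\,g_t(Z_t)=\mathbb E\,u(Z_t)-\kappa(p_t).\tag{A3}$$

Let $[a,b]$ be either half of $[0,\tau]$. Let $F_t$ solve $\dot F_t=(Q+\operatorname{diag}g_t)F_t$ with $F_a=\mathbb 1$. Put

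$$M_t:=P_t^{-1/2}F_tP_a^{1/2},\qquad P_t:=\operatorname{diag}(p_t).$$

We bound the sum of the squared entries of $M_b$ from both sides.

For the upper bound, note that $M_a=\mathbb 1$ and $\dot M_t=B(t)M_t$, where

$$B_{yx}=\frac{j_{yx}}{\sqrt{p_t(x)p_t(y)}}\quad(y\ne x),\qquad B_{xx}=Q_{xx}+u(x)-\frac1{p_t(x)}\sum_{y\ne x}w_{xy}.$$

Off the diagonal, $G_{yx}=\sqrt{j_{yx}j_{xy}}/\sqrt{p_t(x)p_t(y)}$. Hence

$$z^\top(G+U-B)z=\sum_{x<y}w_{xy}\left(\frac{z_x}{\sqrt{p_t(x)}}-\frac{z_y}{\sqrt{p_t(y)}}\right)^2\ge0 .$$

Lemma A.2 with $T=\tau/2$, followed by Lemma A.1, gives

$$\sum_{x,y}(M_b)_{yx}^2\le\sum_xe^{\tau u(x)}c(x).\tag{A4}$$

For the lower bound, let $\Psi=\int_a^bg_t(Z_t)\,dt$ and $r(y|x)=(e^{\tau Q/2})_{yx}$. The Feynman–Kac formula gives

$$(F_b)_{yx}=r(y|x)\,\mathbb E[e^\Psi\mid Z_a=x,\,Z_b=y].$$

Applying Jensen's inequality twice,

$$\sum_{x,y}(M_b)_{yx}^2=\mathbb E\left[\frac{r(Z_b|Z_a)}{p_b(Z_b)}\,\mathbb E[e^\Psi\mid Z_a,Z_b]^2\right]\ge\exp\big(I(Z_a;Z_b)+2\,\mathbb E\Psi\big).\tag{A5}$$

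On either half, data processing gives $I(Z_a;Z_b)\ge I$. Equations (A3)–(A5) therefore imply

$$I+2\int_a^b\big[\mathbb E\,u(Z_t)-\kappa(p_t)\big]dt\le\ln\sum_xe^{\tau u(x)}c(x).$$

Averaging over the two halves gives

$$I+\tau\sum_x\bar p(x)u(x)-\int_0^\tau\kappa(p_t)\,dt\le\ln\sum_xe^{\tau u(x)}c(x).$$

The choice $\tau u(x)=\ln[\bar p(x)/c(x)]$ makes the right side zero and yields Eq. (A2). ∎

## Appendix B: Proofs of Proposition 2 and Theorem 1

Each term of $I^{\rm copy}$ becomes convex after a change of variables.

**Lemma B.1.** *The function $\Phi(s,q,u):=s\,d_+(se^{u/s},q)$ is convex on the convex set defined by $0<s<1$, $0<q<1$ and $u<-s\ln s$.*

*Proof.* A continuous nonnegative function on an interval is convex if it is locally convex wherever it is positive, since the midpoint inequality is automatic at its zeros. It therefore suffices to check second derivatives along lines, at points where $c:=se^{u/s}>q$.

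Let primes denote derivatives along a line, and put

$$\alpha=\frac{s'}s,\qquad\beta=\frac{c'}c,\qquad\gamma=\frac{q'}q,\qquad\theta=\ln\frac{c(1-q)}{q(1-c)}>0.$$

Direct differentiation of $c$ and of $d=d(c,q)$ gives

$$c''=c(\beta-\alpha)^2,\qquad \partial_cd=\theta,\qquad q\,\partial_qd=-c(1-e^{-\theta}).$$

The Hessian of $c\ln(c/q)$, evaluated on $(c',q')$, equals $c(\beta-\gamma)^2$. The other term of $d$ is convex in $(c,q)$. Thus

$$d'=c\theta\beta-c(1-e^{-\theta})\gamma,\qquad d''\ge c\theta(\beta-\alpha)^2+c(\beta-\gamma)^2 .$$

Since $\Phi''=s(2\alpha d'+d'')$,

$$\begin{aligned}\frac{\Phi''}{sc}&\ge\theta\alpha^2+\theta\beta^2+(\beta-\gamma)^2-2(1-e^{-\theta})\alpha\gamma\\&\ge\theta\alpha^2+\frac\theta{1+\theta}\gamma^2-2(1-e^{-\theta})\alpha\gamma,\end{aligned}$$

where the second line minimizes over $\beta$. The last quadratic form is nonnegative because

$$1-e^{-\theta}\le\frac{2\theta}{2+\theta}\le\frac\theta{\sqrt{1+\theta}} .$$

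The first of these inequalities is equivalent to $\tanh(\theta/2)\le\theta/2$. ∎

*Proof of Proposition 2.* Let $s$ and $q$ be any strictly positive distributions, and let $0<c(x)<1$ for all $x$. Put $u(x)=s(x)\ln[c(x)/s(x)]$. Lemma B.1 gives

$$\sum_xs(x)\,d_+(c(x),q(x))\ge n\,\Phi\!\left(\frac1n,\frac1n,\frac\Delta n\right)=d_+\!\left(\frac{e^\Delta}n,\frac1n\right).$$

No relation among $s$, $c$ and $q$ was assumed. For a given channel and source, we can therefore pass to the limit first in $s$, then in $c$, and finally let $q\to p_Y$. The first limit removes the terms with $s(x)=0$. The remaining terms converge because $p_Y(x)\ge s(x)c(x)>0$. Hence $d(m/n,1/n)\ge d_+(e^\Delta/n,1/n)$, which implies $e^\Delta\le m$. ∎

*Proof of Theorem 1.* For a stationary source, $\bar p=s$. The two propositions then give $I-\Sigma/4\le\Delta\le\ln m$.

In the other two cases, by Eq. (4) it suffices to show that $\sum_xc(x)\le m$. The function $d_+(a,b)=\min_{a\le a'\le1}d(a',b)$ is jointly convex. For a uniform source this gives

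$$I^{\rm copy}\ge d_+\Big(\frac1n\sum_xc(x),\frac1n\Big),$$

so $\sum_xc(x)\le m$. For pure transformation with a source of full support, $\sum_xc(x)\le\sum_xp_Y(x)=1=m$. ∎

## Appendix C: Proof of Theorem 2

We set $\tau=1$ and define

$$\rho:=\max_{x:\,s(x)>0}\frac{c(x)}{p_Y(x)} .$$

Pure transformation means $\rho\le1$.

The *union* of processes with weights $\omega_i$ places them on disjoint state sets and starts in the $i$th with probability $\omega_i$. From the definitions,

$$\Sigma=\sum_i\omega_i\Sigma_i,\qquad I=H(\omega)+\sum_i\omega_iI_i,\qquad\rho=\max_i\frac{\rho_i}{\omega_i}.\tag{C1}$$

A *ring* has state set $\mathbb Z_N$ with $N\ge3$, a uniform source, and rates $k_\pm$ for steps $\pm1$. It is stationary, with $\Sigma=(k_+-k_-)\ln(k_+/k_-)$. Its output is $Y=X+\xi\bmod N$, where $\xi$ is the difference of independent Poisson variables with means $k_+$ and $k_-$. We use two kinds of ring.

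**Lemma C.1.** *Let $h\ge1$ and $N\ge9h^2$. The ring with $k_-=h^2$ and $k_+=(h+\sqrt h)^2$ satisfies*

$$\Sigma\le4h+\tfrac12,\qquad\rho\le2Ne^{-h},\qquad I\ge\ln N-\ln(10h).$$

*Proof.* Put $z=h^{-1/2}$. Using $\ln(1+z)\le z/\sqrt{1+z}$,

$$\Sigma=2h^2z(2+z)\ln(1+z)\le2h\sqrt{4+\frac{z^2}{1+z}}\le4h+\tfrac12 .$$

A return requires $\xi\le0$ or $\xi\ge N$. Since $k_+\le4h^2$, Markov's inequality gives

$$\Pr(\xi\le0)\le\mathbb E\,(k_-/k_+)^{\xi/2}=e^{-(\sqrt{k_+}-\sqrt{k_-})^2}=e^{-h},$$

$$\Pr(\xi\ge N)\le e^{-N}\,\mathbb E\,e^\xi\le e^{8h^2-N}\le e^{-h}.$$

This bounds $\rho$. Finally, an integer variable with variance $V$ has entropy at most $\frac12\ln[2\pi e(V+\frac1{12})]$ [19]. The variance of $\xi$ is at most $5h^2$, so $H(Y|X)\le H(\xi)\le\ln(10h)$. ∎

**Lemma C.2.** *Fix $v>0$ and let $k_\pm=N^2v/2\pm N/4$. As $N\to\infty$, $\Sigma\to1/(2v)$, and $Np(y|0)-\varphi_v(y/N)\to0$ uniformly in $y$, where*

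$$\varphi_v(z):=\sum_{l\in\mathbb Z}(-1)^le^{-2\pi^2vl^2}\cos(2\pi lz)=\frac1{\sqrt{2\pi v}}\sum_{k\in\mathbb Z}e^{-(z+k-1/2)^2/(2v)}.$$

*The function $\varphi_v$ is even and strictly positive, and $\rho\to\varphi_v(0)<1$.*

*Proof.* The limit of $\Sigma$ follows by expanding the logarithm. Fourier inversion gives

$$Np(y|0)=\sum_{-N/2<l\le N/2}\chi_l\,e^{-2\pi ily/N},$$

$$\chi_l=\exp\left[-N^2v\Big(1-\cos\frac{2\pi l}N\Big)+\frac{iN}2\sin\frac{2\pi l}N\right].$$

For fixed $l$, $\chi_l\to(-1)^le^{-2\pi^2vl^2}$. Throughout the range of summation, $|\chi_l|\le e^{-8vl^2}$. Dominated convergence gives the uniform limit, and Poisson summation gives the second expression for $\varphi_v$. The series

$$\varphi_v(0)=1-2\big(e^{-2\pi^2v}-e^{-8\pi^2v}+\cdots\big)$$

alternates with strictly decreasing terms, so $\varphi_v(0)<1$. ∎

In the construction, a ring of the first kind is used rarely and carries a large amount of information. The remaining messages lie on a ring of the second kind, which avoids copying at arbitrarily small cost.

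*Proof of Theorem 2.* Fix $0<\epsilon<\delta/5$ and put $J_0=J-\ln m_0+\epsilon$. For a large integer $K$, let

$$N=\lceil e^{KJ_0}\rceil,\qquad h=\ln(3KN).$$

Then $h/K\to J_0$, and $N\ge9h^2$ for large $K$. Form the union of two rings:

- the ring of Lemma C.1 on $N$ states, with weight $1/K$;
- the ring of Lemma C.2 on $(K-1)N$ states, with $v=1/(2\epsilon)$ and weight $1-1/K$.

The source is uniform and stationary. By Eq. (C1), as $K\to\infty$,

$$\limsup\rho\le\max\{2/3,\varphi_v(0)\}<1,\qquad\liminf I\ge J_0,\qquad\limsup\Sigma\le4J_0+\epsilon .$$

Fix $K$ large and take the union of $m_0$ copies of this process with equal weights. The result satisfies

$$\rho<m_0,\qquad I>J,\qquad\Sigma<4(J-\ln m_0)+\delta.$$

Now add the same small positive number to every off-diagonal rate. The process becomes irreducible, and the uniform source remains stationary. Previously unconnected pairs contribute nothing to $\Sigma$, so the three strict inequalities persist by continuity. Finally, $\rho<m_0$ means that $c(x)<m_0/n$ for all $x$. Hence $m\le m_0$. ∎

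## Appendix D: Proof of Theorem 3

We bound each return probability by comparing the process with one that moves away, waits, and then retraces its steps. The comparison of times $t$ and $2t$ through time reversal is in the spirit of the relaxation bound of [20].

Assume $\Sigma<\infty$, and discard microstates that are never visited. Every remaining transition then has a reverse of positive rate. For an initial distribution $\nu$, let $\nu_t=e^{tQ}\nu$. Let $\mathbb P_\nu^t$ be the law of the trajectory on $[0,t]$, and $\tilde{\mathbb P}_\nu^t$ the law of that trajectory read backward. We use two standard expressions for entropy production [5]:

$$\begin{aligned}\int_0^t\sigma(\nu_r)\,dr&=D_{\rm KL}\big(\tilde{\mathbb P}_\nu^t\,\big\|\,\mathbb P_{\nu_t}^t\big)\\&=H(\nu_t)-H(\nu)+\int_0^t\sum_{z\ne z'}Q_{z'z}\nu_r(z)\ln\frac{Q_{z'z}}{Q_{zz'}}\,dr.\end{aligned}\tag{D1}$$

For $s(x)>0$, let $\nu_t^x$ be the distribution of $Z_t$ given $X=x$.

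**Lemma D.1.** *For $0<t\le\tau/2$,*

$$\ln\frac1{c(x)}\le\int_0^t\sigma(\nu_r^x)\,dr+\frac{\tau-2t}4\,\sigma(\nu_t^x).$$

*Proof.* Write $\nu=\nu_t^x$, and let $j$ denote its fluxes. We build a trajectory law $\mathbb P'$ in three stages, each depending on the past only through its starting state.

On $[0,t]$, run the original process from $\nu_0^x$.

On $[t,\tau-t]$, use the rates $j^*_{z'z}/\nu(z)$ on the support of $\nu$, where $j^*_{z'z}=\sqrt{j_{z'z}j_{zz'}}$. Since $j^*$ is symmetric, the distribution remains $\nu$. The relative entropy per unit time with respect to the original rates is

$$\sum_{z\ne z'}\left(j^*_{z'z}\ln\frac{j^*_{z'z}}{j_{z'z}}-j^*_{z'z}+j_{z'z}\right)=\kappa(\nu),$$

because the logarithms cancel in pairs.

On $[\tau-t,\tau]$, use the reversed law $\tilde{\mathbb P}^t_{\nu_0^x}$. It starts with distribution $\nu$ and ends with distribution $\nu_0^x$.

By the chain rule and Eq. (D1),

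$$D_{\rm KL}\big(\mathbb P'\,\big\|\,\mathbb P_{\nu_0^x}^\tau\big)=(\tau-2t)\,\kappa(\nu)+\int_0^t\sigma(\nu_r^x)\,dr .$$

The event $f(Z_\tau)=x$ has probability $1$ under $\mathbb P'$ and probability $c(x)$ under the original law. By data processing, the left side is at least $\ln[1/c(x)]$. Equation (A1) completes the proof. ∎

*Proof of Theorem 3.* Let $\Sigma(t)$ be the entropy produced up to time $t$, and let $E(t)=H(X|Z_t)$. The function $E$ is continuous on $[0,\tau]$ and smooth for $t>0$, with $E(0)=0$. By data processing, it is nondecreasing and at most $H:=H(X|Y)$.

The last term in Eq. (D1) is linear in the initial distribution. Therefore

$$\sum_xs(x)\int_0^t\sigma(\nu_r^x)\,dr=\Sigma(t)+I(X;Z_0)-I(X;Z_t)=\Sigma(t)+E(t).$$

Average Lemma D.1 over $x$. The left side becomes $H(X)-\Delta=I+H-\Delta$. Using $E(t)\le H$ and Proposition 2, we obtain

$$I-\ln m\le\Sigma(t)+\frac{\tau-2t}4\big[\dot\Sigma(t)+\dot E(t)\big].\tag{D2}$$

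At $t=\tau/2$ this gives $I-\ln m\le\Sigma(\tau/2)$. That proves Eq. (9), and in the stationary case it gives the bound $\Sigma/2$.

In the stationary case $\Sigma(t)=\Sigma t/\tau$, so Eq. (D2) also implies

$$I-\ln m\le\frac\Sigma4+\frac{\Sigma t}{2\tau}+\frac\tau4\dot E(t).$$

Averaging over $0<t<\vartheta\tau$, with $0<\vartheta\le1/2$, gives

$$I-\ln m\le\frac\Sigma4+\frac{\vartheta\Sigma}4+\frac H{4\vartheta}.$$

If $H<\Sigma/4$, take $\vartheta=\sqrt{H/\Sigma}$, or let $\vartheta\to0$ when $H=0$. If $H\ge\Sigma/4$, Eq. (10) is the bound $\Sigma/2$ already proved. ∎

## Appendix E: Proof of Theorem 4

We keep the notation of Appendix C. The main component is a process that drops each message into an initially empty state of lower energy.

**Lemma E.1.** *Let $R\ge8$ be an integer and $L=\ln R$. There is an autonomous process with $\Sigma\le\ln(R+2)$, $\rho\le1+2e^3L^2$, and $I\ge(1-o(1))L$ as $R\to\infty$.*

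*Proof.* Take states $a_1,\dots,a_R$, $b_1,\dots,b_R$ and $*$, with the source uniform on the $a_i$. The nonzero rates are

$$a_i\to b_i:\ L,\qquad b_i\to a_i:\ L/R,\qquad a_i\to*:\ 1,\qquad *\to a_i:\ 1/R .$$

Detailed balance holds with $\pi(a_i)=1/[R(R+2)]$ and $\pi(b_i)=\pi(*)=R\,\pi(a_i)$. Hence

$$\Sigma=D_{\rm KL}(s\|\pi)-D_{\rm KL}(p_Y\|\pi)\le\ln(R+2).$$

From $a_i$, the process ends at $b_i$ with probability at least $\frac L{L+1}(1-e^{-L-1})e^{-L/R}$, which tends to 1. Fano's inequality gives the bound on $I$.

Let $\beta$ be the probability of visiting $*$ and ending at $a_i$, starting from $a_k$. By symmetry, $\beta$ depends on neither $i$ nor $k$. Thus $p_Y(a_i)\ge\beta$.

Trajectories that avoid $*$ contribute to $c(a_i)$ at most the return probability of the isolated pair $a_i\leftrightarrow b_i$. That probability is at most $1/(R+1)+e^{-L}\le2/R$. Thus $c(a_i)\le\beta+2/R$.

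The trajectory $a_k\to*\to a_i$, with jumps at times $t_1<t_2$, has density $R^{-1}e^{-1-Lt_1-L(1-t_2)}$. Since $L\ge2$, we may integrate over $t_1<1/L$ and $t_2>1-1/L$ to obtain $\beta\ge e^{-3}/(RL^2)$. The bound on $\rho$ follows. ∎

*Proof of Theorem 4.* When independent processes run in parallel, $I$ and $\Sigma$ add, and $\rho$ multiplies.

Fix $0<\epsilon<\delta/2$. For a large integer $K$, let $R=\lceil e^{K(J+\epsilon)}\rceil$. Run the process of Lemma E.1 in parallel with the ring of Lemma C.1 with $N=K$ and $h=5\ln K$. As $K\to\infty$, the combined process has

$$\rho=O(K^{-2}),\qquad I\ge K(J+\epsilon)-o(K),\qquad\Sigma\le K(J+\epsilon)+O(\ln K).$$

Give it weight $1/K$ in a union with the ring of Lemma C.2 on $K$ states, with $v=1/(2\epsilon)$. By Eq. (C1),

$$\limsup\rho<1,\qquad\liminf I\ge J+\epsilon,\qquad\limsup\Sigma\le J+2\epsilon.$$

Any sufficiently large $K$ gives the theorem. ∎

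## References

[1] A. Kolchinsky and B. Corominas-Murtra, "Decomposing information into copying versus transformation," J. R. Soc. Interface **17**, 20190623 (2020); arXiv:1903.10693.

[2] G. S. Goodman, "An intrinsic time for non-stationary finite Markov chains," Z. Wahrscheinlichkeitstheorie verw. Geb. **16**, 165 (1970).

[3] D. H. Wolpert, A. Kolchinsky and J. A. Owen, "A space–time tradeoff for implementing a function with master equation dynamics," Nat. Commun. **10**, 1727 (2019).

[4] J. A. Owen, A. Kolchinsky and D. H. Wolpert, "Number of hidden states needed to physically implement a given conditional distribution," New J. Phys. **21**, 013022 (2019).

[5] U. Seifert, "Stochastic thermodynamics, fluctuation theorems and molecular machines," Rep. Prog. Phys. **75**, 126001 (2012).

[6] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: boundary and entropy," Ann. Probab. **11**, 457 (1983).

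[7] F. Tasnim, N. Freitas and D. H. Wolpert, "Entropy production in communication channels," arXiv:2302.04320.

[8] N. Freitas, P. E. Harunari and M. Esposito, "Thermodynamic efficiency of communication channels," arXiv:2609.25934.

[9] D. Cho and H. Jeong, "Exact identity linking entropy production and mutual information," arXiv:2512.24877.

[10] L. Oberreiter, U. Seifert and A. C. Barato, "Universal minimal cost of coherent biochemical oscillations," Phys. Rev. E **106**, 014106 (2022).

[11] A. Kolchinsky, N. Ohga and S. Ito, "Cycle affinity and winding localize eigenvalues of Markov generators," arXiv:2605.15884.

[12] N. Shiraishi, "Second largest eigenvalue does not bound stationary entropy production," arXiv:2609.34352.

[13] P. Raux, A. M. Maier and U. Seifert, "Lower bounds on entropy production from dynamical correlation functions," arXiv:2608.03619.

[14] C. Maes and K. Netočný, "Canonical structure of dynamical fluctuations in mesoscopic nonequilibrium steady states," EPL **82**, 30003 (2008).

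[15] T. R. Gingrich, J. M. Horowitz, N. Perunov and J. L. England, "Dissipation bounds all steady-state current fluctuations," Phys. Rev. Lett. **116**, 120601 (2016).

[16] A. J. Schwenk, "Tight bounds on the spectral radius of asymmetric nonnegative matrices," Linear Algebra Appl. **75**, 257 (1986).

[17] R. Bhatia, *Matrix Analysis* (Springer, 1997), Chapters II and IX.

[18] D. S. Bernstein, "Inequalities for the trace of matrix exponentials," SIAM J. Matrix Anal. Appl. **9**, 156 (1988).

[19] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006).

[20] Á. M. Alhambra and M. P. Woods, "Dynamical maps, quantum detailed balance and Petz recovery map," arXiv:1609.07496.
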